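# Saturation of Weighted Spectral Algorithms under Heavy-Tailed Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral algorithms of high qualification are valued because their rates keep improving with the regularity $r$ of the regression function. Under covariate shift, Fan, Guo and Shi (2025) obtained a rate for normalized importance weights that stops improving at $r=3/2$, and they removed this saturation by clipping the weights. We show that the barrier at $3/2$ is real once the density ratio $w$ may have infinite variance. Suppose that $w^{1/\alpha}$ is integrable under the test distribution, where $\alpha>1$. We find the best rate exponent of spectral algorithms over all filters and all weights that are functions of $w$. It is minimax optimal if and only if $r\le 3/2$, and for $\alpha\ge3$ it is constant beyond $3/2$. The lower bound holds on one fixed problem, even under oracle tuning. Arbitrary label-independent weights also saturate, already when a Sobolev kernel is used to learn a constant. We then give an algorithm with two sets of weights that attains the minimax rate. That rate itself saturates at $r=(3\alpha+1)/(2\alpha-2)$, although $w$ is known exactly, whereas it never saturates when the marginal distributions are known. All thresholds are derived under a general embedding condition.

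## 1 Introduction and Main Results

A predictor is often trained on one population and used on another. Under covariate shift, the two populations have different input distributions but the same conditional law of the output. The standard correction weights each observation by the density ratio (Shimodaira, 2000). This ratio easily has infinite variance: for centered normal inputs, it does so once the test variance is twice the training variance (see Cortes et al., 2010). Weights are therefore normalized, clipped or tempered. This paper determines how much smoothness a spectral algorithm can exploit after any such modification.

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, with reproducing kernel Hilbert space $\mathcal H_K$ and $K_x=K(x,\cdot)$. The sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ is drawn independently from $\rho(y|x)\rho^{tr}_{\mathcal X}(x)$, and $f_\rho(x)=\mathbb E[y|x]$. Test inputs have law $\rho^{te}_{\mathcal X}$, and the ratio $w=d\rho^{te}_{\mathcal X}/d\rho^{tr}_{\mathcal X}$ is known. Errors are measured in the norm $\|\cdot\|_{te}$ of $L^2(\rho^{te}_{\mathcal X})$. The operator
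$$L=\int K_x\otimes K_x\,d\rho^{te}_{\mathcal X}(x)$$
satisfies $\|f\|_{te}=\|L^{1/2}f\|_K$ on $\mathcal H_K$.

Given weights $v_1,\dots,v_n\ge0$, the weighted spectral algorithm is
$$f^v_{\mathbf z,\lambda}=g_\lambda(T_v)Y_v,\qquad T_v=\frac1n\sum_{i=1}^nv_iK_{x_i}\otimes K_{x_i},\qquad Y_v=\frac1n\sum_{i=1}^nv_iy_iK_{x_i}.\tag{1}$$

**Definition 1.** A function $g_\lambda:[0,\infty)\to\mathbb R$ is a *filter* with parameter $\lambda>0$, qualification $\nu_g\ge1/2$ and constant $b\ge1$ if, for all $u\ge0$ and $0\le t\le\nu_g$,
$$(u+\lambda)|g_\lambda(u)|\le b,\qquad (u+\lambda)^t|1-ug_\lambda(u)|\le b\lambda^t.\tag{2}$$

Up to the value of $b$, this is the usual definition (Bauer et al., 2007). A filter given on $[0,U]$ with $\lambda\le U$ is extended by $1/u$. Ridge regression, Landweber iteration and spectral cutoff are examples.

Fix a constant $B\ge8$. We make three assumptions.

**Assumption 1.** For some $\alpha\ge1$, $\int w^{1/\alpha}d\rho^{te}_{\mathcal X}\le B$.

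This is the lowest of the moment conditions of Fan et al. (2025), who require $\alpha\le1$. The case $\alpha=1$ says that $w$ has finite variance under the training distribution.

**Assumption 2.** Almost surely $|y|\le B$. For some $r>1/2$, $f_\rho=L^{r-1/2}h_\rho$ with $\|h_\rho\|_K\le B$.

This is the source condition $f_\rho\in L^r(L^2(\rho^{te}_{\mathcal X}))$. Let $\lambda_j$ be the positive eigenvalues of $L$, with eigenfunctions $\varphi_j$ orthonormal in $L^2(\rho^{te}_{\mathcal X})$.

**Assumption 3.** For some $0<\theta\le1$, $\sum_j\lambda_j^\theta\varphi_j(x)^2\le B$ for $\rho^{te}_{\mathcal X}$-almost every $x$.

This is the embedding condition of Fischer and Steinwart (2020). For $\theta=1$ it only asks that the kernel be bounded, which is the setting of Fan et al. (2025).

Let $\mathcal P$ be the class of problems (kernel, marginals and conditional law) satisfying Assumptions 1–3. Put
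$$r_0=1+\frac\theta2,\qquad r_1=r_0+\frac{r_0}{\alpha-1},\qquad r_2=r_0+\frac2{\alpha-1},\qquad \alpha_0=\frac{2+\theta}{2-\theta},$$
$$e(t)=\frac t{2t+\alpha\theta},\qquad d(t)=2t+\alpha\theta+(\alpha-1)(t-r_0)_+,\qquad \bar r=\begin{cases}r,&\alpha<\alpha_0,\\ \min\{r,r_0\},&\alpha\ge\alpha_0.\end{cases}$$
For $\alpha>1$ we have $r_0<r_1<r_2<\infty$. For $\theta=1$ we have $r_0=3/2$ and $\alpha_0=3$. Clipped ratios are written $w_\mu=\min\{w,\mu^{-\alpha}\}$. Unless stated otherwise, constants $C,c>0$ depend only on $r,\alpha,\theta,B,b$, and $n_0$ depends on these and on $\delta\in(0,1)$.

We begin with what clipping achieves.

**Theorem 1.** *Consider a problem in $\mathcal P$ and let $\nu_g\ge r$. Take $\lambda=n^{-1/d(\bar r)}$, $\mu=\lambda^{\theta+(\bar r-r_0)_+}/(4B^2)$ and $v_i=w_\mu(x_i)$. For $n\ge n_0$, with confidence $1-\delta$,*
$$\|f^v_{\mathbf z,\lambda}-f_\rho\|_{te}\le Cn^{-\bar r/d(\bar r)}\log\frac4\delta .$$
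*If $\alpha=1$, the normalized weights $v_i=w(x_i)/(\frac1n\sum_jw(x_j))$ give the bound $C\delta^{-1/2}n^{-r/(2r+\theta)}$ under the same conditions.*

Thus normalization causes no saturation when $w$ has finite variance. For $\alpha>1$, however, the exponent has a kink at $r_0$, and for $\alpha\ge\alpha_0$ it is constant afterwards. Our main result shows that no filter and no weighting rule does better.

**Theorem 2.** *Let $r\ge r_0$ and $0<\beta\le1$. There are a problem in $\mathcal P$, independent of $n$, and a constant $C=C(r,\alpha,\theta,\beta)$ with the following properties. The effective dimension satisfies $\mathrm{Tr}(L(L+\lambda I)^{-1})\le\lambda^{-\beta}$ for all $\lambda>0$. For every $b\ge1$, with probability tending to one,*
$$\inf_{\Phi,\lambda,g_\lambda}\|f^v_{\mathbf z,\lambda}-f_\rho\|_{te}\ge n^{-\bar r/d(\bar r)}(\log n)^{-C}.$$
*The infimum is over all $\lambda>0$, all filters with constant $b$, and all weights $v_i=\Phi(w(x_i))$ with $\Phi:[0,\infty)\to[0,\infty)$.*

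**Remark.** The infimum is inside the probability. Hence $\Phi$, $\lambda$ and the filter may be chosen by cross-validation, or by an oracle that knows $f_\rho$. Uniform, raw, normalized, clipped, tempered and relative weights are all covered.

Weights may also depend on the inputs in other ways, as in kernel mean matching. Call $\hat f=\sum_{i,j}A_{ij}y_jK_{x_i}$ a *symmetric smoother* if $A$ is a symmetric matrix chosen without looking at the labels. It may depend on the inputs, on unlabeled data and on the problem itself. Every algorithm (1) with label-independent weights and filter has this form, with
$$A=D^{1/2}g_\lambda(D^{1/2}\mathbf KD^{1/2})D^{1/2},\qquad D=\mathrm{diag}(v_i/n),\qquad \mathbf K=(K(x_i,x_j))_{i,j}.$$
So does every average of such algorithms.

**Theorem 3.** *Let $\alpha>1$, and let $y_i=1+\epsilon_i$ with independent random signs $\epsilon_i$, so that $f_\rho\equiv1$.*

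*(i) For each $n$ there is such a problem, lying in $\mathcal P$ for every $r$, on which every symmetric smoother has error at least $cn^{-e(r_1)}$ with probability at least $1/24$.*

*(ii) Let $\mathcal H_K$ be the periodic Sobolev space on $[0,1)$ with $\|f\|_K^2=\int f^2+\int(f^{(m)})^2$, where $m\ge1$ is an integer. Let $\rho^{te}_{\mathcal X}$ be uniform and let $\rho^{tr}_{\mathcal X}$ have density $(1+\alpha)x^\alpha$. Every symmetric smoother has error at least $c_{m,\alpha}\,n^{-(4m+1)/(8m+2\alpha)}$ with probability at least $1/24$.*

To pass these barriers we use two sets of weights. Suppose that $N\ge n$ independent training inputs are available, of which the first $n$ are labeled. The main case is $N=n$, and $N=\infty$ means that both marginals are known. Put
$$\tau=N^{-1/(1+\alpha)},\qquad G=\frac1N\sum_{i=1}^Nw_\tau(x_i)K_{x_i}\otimes K_{x_i},$$
with $\tau=0$ and $G=L$ if $N=\infty$. The *two-weight algorithm* $\tilde f_{\mathbf z,\lambda}$ is the solution of the linear equation
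$$f=g_\lambda(G)\big(Y_v+(G-T_v)f\big),\qquad v_i=w_\mu(x_i).\tag{3}$$
For $N=n$, this is algorithm (1) with the lightly clipped weights $w_\tau$, applied to the labels $f(x_i)+\frac{w_\mu(x_i)}{w_\tau(x_i)}(y_i-f(x_i))$. The heavy clipping acts only on the residuals.

Define $\lambda_*\in(0,1]$ and $\varepsilon_{n,N}$ by
$$\varepsilon_{n,N}=\lambda_*^r+\tau\lambda_*^{1-\theta/2}=(n\lambda_*^{\alpha\theta})^{-1/2}.\tag{4}$$

**Theorem 4.** *Consider a problem in $\mathcal P$ and let $\nu_g\ge r$. Take $\lambda=\lambda_*$ and $\mu=\lambda^\theta/(16bB^2)$. For $N\ge n\ge n_0$, with confidence $1-\delta$, equation (3) has a unique solution and*
$$\|\tilde f_{\mathbf z,\lambda}-f_\rho\|_{te}\le C\varepsilon_{n,N}\log\frac6\delta .$$

**Theorem 5.** *For all $n\le N\le\infty$ there are two problems in $\mathcal P$, with the same rank-two kernel and the same $w$, such that every estimator has error at least $c\,\varepsilon_{n,N}$ with probability at least $1/4$ on one of them. For $N=\infty$ the two problems also have the same marginals.*

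**Corollary 6.** *Let $\alpha>1$. The minimax rate over $\mathcal P$ is $n^{-e(\min\{r,r_2\})}$ for $N=n$, and $n^{-e(r)}$ for $N=\infty$. Algorithm (1) with weights $\Phi(w(x_i))$ can attain the former rate if and only if $r\le r_0$.*

The table collects the exponents of $1/n$.

| Procedures | Best exponent | $\theta=1,\ \alpha=3,\ r=4$ |
|---|---|---|
| Algorithm (1) with weights $\Phi(w(x_i))$ | $\bar r/d(\bar r)$ | $1/4$ |
| Symmetric smoothers | at most $e(r_1)$ | at most $3/10$ |
| All estimators, $w$ known | $e(\min\{r,r_2\})$ | $5/16$ |
| All estimators, marginals known | $e(r)$ | $4/11$ |

**Remark.** The exponent in Theorem 3(ii) equals $e(r_1)$ at $\theta=1/(2m)$. For suitable $B$, that example satisfies our assumptions with every $r$, every $\theta>1/(2m)$ and every moment parameter above $\alpha$. Since $r_1<r_2$, algorithm (3) is polynomially faster there than every symmetric smoother.

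Section 2 compares these results with earlier work. Section 3 gives the deterministic error bounds, and Section 4 proves the theorems.

## 2 Related Work and Discussion

For $f_\rho\in\mathcal H_K$, Ma et al. (2023) showed that ridge regression is optimal when $w$ is bounded. They treated ratios of finite variance by truncation, assuming bounded eigenfunctions. Gogolashvili et al. (2023) analyzed weighted ridge regression under a source condition and a Bernstein moment condition on $w$. Ridge regression saturates at $r=1$ even without shift (Li et al., 2023). That effect comes from the filter and disappears when the qualification is raised.

Weighted spectral algorithms were studied by Gizewski et al. (2022) for bounded ratios. The closest work to ours is Fan et al. (2025). Under the Bernstein condition, they obtain the exponent $\min\{r,3/2\}/(\min\{2r,3\}+1)$ for normalized weights, and nearly optimal exponents for all $r$ with clipped weights. Liu and Guo (2025) add the embedding condition and obtain unsaturated bounds for raw and clipped weights, again under the Bernstein condition. Liu et al. (2026) estimate the ratio and require a training moment of order above two. All these results on spectral algorithms are upper bounds for ratios of finite variance.

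More singular shifts have been studied over Hölder classes (Kpotufe and Martinet, 2021; Pathak et al., 2022; Zamolodtchikov, 2026), and $e(r)$ is an exponent of the kind found there. A Hölder class does not depend on the test marginal, so the thresholds $r_0,r_1,r_2$ do not arise in that setting.

The saturation found here has a different cause from that of ridge regression. In (1), a weight decides how well $T_v$ approximates the operator $L$ that defines smoothness. It also decides how much label noise enters. For $r>r_0$ and $\alpha>1$, these two tasks require different clipping levels. Theorem 2 shows that no compromise is optimal, and (3) separates the tasks. The last threshold $r_2$ appears because a set of test mass of order $\tau$ can be absent from the training inputs, so knowing $w$ does not determine $L$. The resulting extra term resembles those in inverse problems with a noisy operator (Hoffmann and Reiss, 2008).

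Several tools are borrowed. Combining imputed values with weighted residuals is the doubly robust principle of Robins et al. (1994). Shrinking the weights on the residuals alone was proposed by Su et al. (2020) for estimating a mean, and (3) is a fixed-point version of that idea for spectral regularization. Section 3 follows the integral operator approach of Smale and Zhou (2007), Guo et al. (2017) and Fan et al. (2025). Theorem 5 uses Le Cam's two-point method.

We do not determine the exact exponent for weights that are not functions of $w$; Theorem 3 only bounds it. The logarithm in Theorem 2 is not optimized, and our parameter choices assume that $r,\alpha,\theta,B$ are known.

## 3 Error Decomposition

Throughout, $a=(1-\theta)/2$. Put $\psi_x=\sum_j\lambda_j^{(1+\theta)/2}\varphi_j(x)\varphi_j$. By Assumption 3 and Mercer's theorem,
$$K_x=L^a\psi_x,\qquad \|\psi_x\|_K^2=\sum_j\lambda_j^\theta\varphi_j(x)^2\le B$$
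for $\rho^{te}_{\mathcal X}$-almost every $x$, hence for $\rho^{tr}_{\mathcal X}$-almost every $x$ with $w(x)>0$. Set $\psi_x=0$ elsewhere. Integrating Assumption 3 gives $\|L\|\le B^{1/\theta}$. For weights that vanish where $w$ does, we have
$$T_v-L=L^aEL^a,\qquad Y_v=T_vf_\rho+L^a\xi,\tag{5}$$
where
$$E=\frac1n\sum_iv_i\,\psi_{x_i}\otimes\psi_{x_i}-\int\psi_x\otimes\psi_x\,d\rho^{te}_{\mathcal X},\qquad \xi=\frac1n\sum_iv_i(y_i-f_\rho(x_i))\psi_{x_i}.$$

Write $L_\lambda=L+\lambda I$ and $\|f\|_\lambda=\|L_\lambda^{1/2}f\|_K\ge\|f\|_{te}$. We use the Löwner–Heinz inequality (see Pedersen, 1972).

**Lemma 7.** *If $0\preceq S\preceq S'$ are bounded operators on a Hilbert space and $0\le t\le1$, then $S^t\preceq (S')^t$.*

**Proposition 8.** *Let $0<\lambda\le1$ and $\nu_g\ge r$. Let $T\succeq0$ satisfy $T-L=L^aEL^a$ with $\|E\|\le\lambda^\theta/2$. Then, for every $\xi\in\mathcal H_K$,*
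$$\|g_\lambda(T)L^a\xi\|_\lambda\le2b\lambda^{-\theta/2}\|\xi\|_K,\tag{6}$$
$$\|(I-g_\lambda(T)T)f_\rho\|_\lambda\le C\big(\lambda^r+\lambda^{1-\theta/2}\|E\|\big).\tag{7}$$

*Proof.* Let $T_\lambda=T+\lambda I$ and $R=I-g_\lambda(T)T$. Since $\|L_\lambda^{-1/2}L^a\|\le\lambda^{-\theta/2}$, we have $\frac12L_\lambda\preceq T_\lambda\preceq2L_\lambda$. Lemma 7 gives
$$\|T_\lambda^{-t}L_\lambda^t\|\le\sqrt2\qquad(|t|\le1/2).\tag{8}$$
Now (6) follows from (2), (8) and the factorization
$$L_\lambda^{1/2}g_\lambda(T)L^a=(L_\lambda^{1/2}T_\lambda^{-1/2})\,(T_\lambda g_\lambda(T))\,(T_\lambda^{-1/2}L_\lambda^{1/2})\,(L_\lambda^{-1/2}L^a).$$

For (7), put $q=r-1/2$ and $k=\lfloor r\rfloor$, so that $|q-k|\le1/2$. By (8) and Assumption 2, it suffices to bound $\|T_\lambda^{1/2}RL_\lambda^q\|$. Telescoping gives
$$L_\lambda^q=T_\lambda^kL_\lambda^{q-k}-\sum_{i=0}^{k-1}T_\lambda^iL^aEL^aL_\lambda^{q-1-i}.$$
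The first term contributes at most $\|T_\lambda^rR\|\,\|T_\lambda^{k-q}L_\lambda^{q-k}\|\le\sqrt2b\lambda^r$. Since $1/2+i+a\le r$, the $i$th summand contributes at most
$$\|T_\lambda^{1/2+i+a}R\|\,\|T_\lambda^{-a}L^a\|\,\|E\|\,\|L_\lambda^{a+q-1-i}\|\le\sqrt2b\,\lambda^{1/2+i+a}\|E\|\,\|L_\lambda^{a+q-1-i}\|.$$
If $a+q-1-i\ge0$, this is at most $C\lambda^{1-\theta/2}\|E\|$. Otherwise it is at most $C\lambda^{r-\theta}\|E\|\le C\lambda^r$. ∎

For algorithm (1), the identities (5) therefore give
$$\|f^v_{\mathbf z,\lambda}-f_\rho\|_{te}\le C\big(\lambda^r+\lambda^{1-\theta/2}\|E\|+\lambda^{-\theta/2}\|\xi\|_K\big)\quad\text{if }\|E\|\le\lambda^\theta/2.\tag{9}$$
For algorithm (3), the error of $G$ takes the place of $E$.

**Proposition 9.** *Let $0<\lambda\le1$ and $\nu_g\ge r$. Assume (5) and $G-L=L^aE'L^a$, with $\|E\|,\|E'\|\le\lambda^\theta/(8b)$. Then (3) has a unique solution, and*
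$$\|\tilde f_{\mathbf z,\lambda}-f_\rho\|_{te}\le C\big(\lambda^r+\lambda^{1-\theta/2}\|E'\|+\lambda^{-\theta/2}\|\xi\|_K\big).$$

*Proof.* Let $J=g_\lambda(G)(G-T_v)=g_\lambda(G)L^a(E'-E)L^a$. By (6) and $\|L^af\|_K\le\lambda^{-\theta/2}\|f\|_\lambda$, we have $\|Jf\|_\lambda\le\frac12\|f\|_\lambda$. So $I-J$ has an inverse of norm at most $2$ for $\|\cdot\|_\lambda$. By (3) and (5),
$$(I-J)(\tilde f_{\mathbf z,\lambda}-f_\rho)=g_\lambda(G)L^a\xi-(I-g_\lambda(G)G)f_\rho .$$
Apply Proposition 8 with $T=G$. ∎

## 4 Proofs of Main Results

### 4.1 Convergence analysis with clipped and normalized weights

The following inequality is due to Pinelis (1994), in the form given by Smale and Zhou (2007).

**Lemma 10.** *Let $Z_1,\dots,Z_n$ be i.i.d. in a separable Hilbert space, with $\|Z_1\|\le M$ almost surely. With confidence $1-\delta$,*
$$\Big\|\frac1n\sum_iZ_i-\mathbb EZ_1\Big\|\le\frac{2M\log(2/\delta)}n+\sqrt{\frac{2\,\mathbb E\|Z_1\|^2\log(2/\delta)}n}.$$

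**Proposition 11.** *Let $v_i=w_\mu(x_i)$ and $n\mu^{1+\alpha}\ge1$. Each of the following holds with confidence $1-\delta$:*
$$\|E\|\le B^2\mu+C\sqrt{\mu^{1-\alpha}/n}\,\log\frac2\delta,\qquad \|\xi\|_K\le C\sqrt{\mu^{1-\alpha}/n}\,\log\frac2\delta .$$

*Proof.* Markov's inequality and the bound $w_\mu\le\mu^{1-\alpha}w^{1/\alpha}$ give
$$\int(w-w_\mu)\,d\rho^{tr}_{\mathcal X}\le\rho^{te}_{\mathcal X}(w>\mu^{-\alpha})\le B\mu,\qquad \int w_\mu^2\,d\rho^{tr}_{\mathcal X}\le\int w_\mu\,d\rho^{te}_{\mathcal X}\le B\mu^{1-\alpha}.$$
Hence the mean of $E$ has norm at most $B^2\mu$. The mean of $\xi$ is zero. The random summands of $\xi$, and those of $E$ in Hilbert–Schmidt norm, are bounded by $C\mu^{-\alpha}$ and have second moments at most $C\mu^{1-\alpha}$. Apply Lemma 10 and use $\mu^{-\alpha}/n\le\sqrt{\mu^{1-\alpha}/n}$. ∎

**Proof of Theorem 1.** The choices of $\lambda$ and $\mu$ give
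$$n\mu^{1+\alpha}\asymp\lambda^{\theta-2\min\{\bar r,r_0\}}\to\infty,\qquad \lambda^{1-\theta/2}\mu\le\lambda^{\bar r},\qquad \lambda^{-\theta}\mu^{1-\alpha}/n\asymp\lambda^{2\bar r}.$$
The first relation says that $\sqrt{\mu^{1-\alpha}/n}=o(\mu)$. Apply both bounds of Proposition 11 at level $\delta/2$. For $n\ge n_0$ we get $\|E\|\le2B^2\mu\le\lambda^\theta/2$, and (9) gives the first claim.

Now let $\alpha=1$. Let $E_0,\xi_0$ correspond to the raw weights $w(x_i)$, and put $s_n=\frac1n\sum_iw(x_i)$. The quantities $E_0$, $\xi_0$ and $s_n-1$ are centered averages, and $\int w^2d\rho^{tr}_{\mathcal X}\le B$. By Chebyshev's inequality, all three have norm at most $C(n\delta)^{-1/2}$ with confidence $1-\delta$. For normalized weights,
$$E=s_n^{-1}\Big(E_0+(1-s_n)\int\psi_x\otimes\psi_x\,d\rho^{te}_{\mathcal X}\Big),\qquad \xi=s_n^{-1}\xi_0,$$
so the same bound holds for $E$ and $\xi$ when $n\ge n_0$. Since $n^{-1/2}=\lambda^{r+\theta/2}=o(\lambda^\theta)$, (9) applies and gives the second claim. ∎

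### 4.2 Lower bound for weights determined by the density ratio

We use an elementary fact twice. Let $\Sigma\succeq0$ be a $2\times2$ matrix with $\Sigma_{11}>\Sigma_{22}$ and $\Sigma_{12}\ge0$. Its top eigenvalue lies in $[\Sigma_{11},\Sigma_{11}+\Sigma_{22}]$. Hence its top eigenvector $(1,\zeta)$ satisfies
$$\frac{\Sigma_{12}}{\Sigma_{11}}\le\zeta\le\frac{\Sigma_{12}}{\Sigma_{11}-\Sigma_{22}}.\tag{10}$$

**Proof of Theorem 2.** The example contains pairs of points with the same ratio. One point of each pair needs a large weight to avoid bias, and the other needs a small weight to avoid variance. In this proof, constants may also depend on $\beta$.

*Step 1: the problem.* Let $p=3/\beta$ and let $j_0\ge2$ be a large integer. For integers $k\ge j\ge j_0$ put
$$\sigma=2^{-j},\qquad s=2^{-\theta k},\qquad \ell=\begin{cases}\sigma,&k>j,\\0,&k=j.\end{cases}$$
Then $s\sigma^{2a}\le\sigma$, with equality when $\ell=0$.

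Each pair $(j,k)$ has three blocks of points. A block has a scale $\pi$, and we write $\omega=\pi^{1+1/\theta}$. Each point $x$ has a feature $z_x$, listed below, and is either light or heavy.

| Block | $\pi$ | Light points | Heavy point | $f_\rho$ on the block |
|---|---|---|---|---|
| I | $k^{-p-2}$ | $\sqrt\sigma$ | none | $\omega^r\sigma^{r-1/2}$ |
| II | $k^{-p-2}$ | $(1,0)$ and $(0,\sqrt\ell)$ | $(1,\sigma^a)$ | $\omega^r(1,\zeta)$ |
| III | $k^{-p}$ | $\sqrt\ell$ | $\sigma^a$ | $0$ |

A light point has test and training mass $\pi$, so $w=1$ there. A heavy point has test mass $\pi s$ and training mass $\pi s^{1+\alpha}$, so $w=s^{-\alpha}$ there.

Let $K(x,x')=\pi^{1/\theta}\langle z_x,z_{x'}\rangle$ within a block, and $K=0$ across blocks. Let $\mathcal X$ be the one-point compactification of this countable set. The added point has $K_\infty=0$ and carries the remaining mass of both marginals, so $w(\infty)\le1$. The kernel is continuous because $\pi\to0$. The space $\mathcal H_K$ is the orthogonal sum of the feature spaces, and the last column gives $f_\rho$ in these coordinates.

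On each block $L=\omega\Sigma$. In block I, $\Sigma=\sigma$. In block III, $\Sigma=\ell+s\sigma^{2a}\in[\sigma,2\sigma]$. In block II,
$$\Sigma=\begin{pmatrix}1+s&s\sigma^a\\ s\sigma^a&\ell+s\sigma^{2a}\end{pmatrix}\succeq\frac13\begin{pmatrix}1&0\\0&\sigma\end{pmatrix},\tag{11}$$
where we used $(u+u')^2\ge u'^2/3-u^2/2$. We define $(1,\zeta)$ to be the top eigenvector of this matrix. By (10), $s\sigma^a/2\le\zeta\le2s\sigma^a$.

Labels are random signs at the heavy points of the blocks III. Everywhere else $y=f_\rho(x)$.

The sum of $\pi^\beta$ over all blocks is at most $3\sum_{k\ge j_0}k^{-2}$. So for large $j_0$ both marginals are well defined, $|y|\le1$, and
$$\int w^{1/\alpha}d\rho^{te}_{\mathcal X}\le1+\sum\pi\le2,\qquad \|L^{1/2-r}f_\rho\|_K^2\le5\sum\omega\le1,\qquad \mathrm{Tr}\,L^\beta\le8\sum\omega^\beta\le1.$$
The last bound implies the stated bound on the effective dimension. Finally, by (11) and Lemma 7,
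$$\|L^{-a}K_x\|_K^2=\pi^\theta z_x^\top\Sigma^{-2a}z_x\le6 .$$
Thus the problem lies in $\mathcal P$.

*Step 2: the relevant blocks.* Put $\varepsilon=n^{-\bar r/d(\bar r)}$, $\sigma_-=n^{-1/d(r_0)}$, $\sigma_+=\varepsilon^{1/r}$ and
$$F(\sigma)=(n\sigma^2)^{-1/(1+\alpha)}\sigma^{1-\theta/2}.$$
For $t\ge r_0$ we have $d(t)-2=(1+\alpha)(t-r_0+\theta)$, and hence $F(n^{-1/d(t)})=n^{-t/d(t)}$. If $\alpha\ge\alpha_0$, then $F$ is nondecreasing and $F(\sigma_-)=\varepsilon$. If $\alpha<\alpha_0$, then $F$ is decreasing and $F(\sigma_+)=\varepsilon$. In both cases $\sigma_-\le\sigma_+$ and $F\ge\varepsilon$ on $[\sigma_-,\sigma_+]$.

Let $n$ be large. For each $j$ with $\sigma_-/2<2^{-j}\le\sigma_+$, let $k(j)$ be the least $k>j$ with $ns^{1+\alpha}\sigma^2\le1$. Let $j_*$ be the largest such $j$. Call the pairs $(j,k(j))$ and $(j_*,j_*)$, and their blocks, *active*. There are $O(\log n)$ of them. Since $n\sigma_-^{2+\theta(1+\alpha)}=1$, every active pair satisfies
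$$ns^{1+\alpha}\sigma^2\asymp1,\qquad k\asymp\log n,\qquad s\sigma^{1-\theta/2}\asymp F(\sigma)\ge c\varepsilon.\tag{12}$$
Put $\Omega=(\log n)^{-(p+1)(1+1/\theta)}$. Uniformly over active blocks,
$$\omega/\Omega\to0\ \text{ in blocks I and II},\qquad \omega/\Omega\to\infty\ \text{ in blocks III}.\tag{13}$$

*Step 3: a good event.* Let $n_x$ be the number of sample inputs at $x$, and let $\bar y_x$ be their average label. We require two properties.

- At every point of an active block, $\frac12\mathbb En_x\le n_x\le2\,\mathbb En_x$.
- At every heavy point of an active block III, $|\bar y_x|\ge n_x^{-1/2}(\log n)^{-2}$.

By (12), the expected counts exceed a fixed positive power of $n$. Chebyshev's inequality therefore gives the first property with probability tending to one. A sum of $n_x$ random signs takes each value with probability at most $n_x^{-1/2}$. So, given the inputs, the second property fails at a given point with probability at most $2(\log n)^{-2}+n_x^{-1/2}$. By a union bound, both properties hold with probability tending to one. The rest of the proof is deterministic on this event.

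*Step 4: every algorithm fails on some block.* Fix $\Phi,\lambda,g_\lambda$. If $\Phi(1)=0$, the estimator vanishes on the blocks I, and the conclusion of Case 1 below holds. Otherwise replace $(\Phi,\lambda,g_\lambda(u))$ by $(\Phi/t,\lambda/t,tg_\lambda(tu))$ with $t=\Phi(1)$. This changes neither the estimator nor (2), so we may assume $\Phi(1)=1$.

The estimator and its squared error decompose over blocks. On an active block, $T_v$ equals
$$T=\omega\sum_xm_xz_xz_x^\top .$$
Here $m_x\in[1/2,2]$ at light points and $m_x\in[\eta/2,2\eta]$ at the heavy point, where $\eta=s^{1+\alpha}\Phi(s^{-\alpha})$. Blocks II and III of a pair have the same $\eta$. By (2),
$$|ug_\lambda(u)|\le b\min\{1,u/\lambda\},\qquad ug_\lambda(u)\ge\tfrac12\ \text{ for }u\ge4b^2\lambda.\tag{14}$$
Put $\Lambda=\lambda/\Omega$ and $c_0=1/(256b)$.

*Case 1: $\Lambda>\sigma_+$.* Take an active block I with $\sigma>\sigma_+/2$. By (13), $T\le2\omega\Lambda=o(\lambda)$, so $|Tg_\lambda(T)|\le1/2$. The error on this block is at least
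$$\tfrac12\omega^{r+1/2}\sigma^r\ge c\,\omega^{r+1/2}\varepsilon .$$

In the remaining cases $\Lambda\le\sigma_+$, and we select one active pair. If $\Lambda>\sigma_-$, take $(j,k(j))$ with $\sigma\le\Lambda<2\sigma$. If $\Lambda\le\sigma_-$, take $(j_*,j_*)$. Either way $\ell\le\Lambda<2\sigma$.

*Case 2: $\eta\le c_0s\Lambda/\sigma$.* On block II, for large $n$,
$$T_{22}\le4\omega\Lambda=o(\lambda),\qquad T_{11}-T_{22}\ge\omega/4,\qquad 0\le T_{21}\le4c_0\omega s\sigma^a.$$
Let $H=Tg_\lambda(T)$. By (14), $-bT/\lambda\preceq H\preceq bT/\lambda$, so $|H_{22}|\le1/4$.

Since $T$ is $2\times2$, the entry $H_{21}$ equals $T_{21}$ times the divided difference of $ug_\lambda(u)$ at the two eigenvalues of $T$. These eigenvalues differ by at least $T_{11}-T_{22}$. Hence
$$|H_{21}|\le\frac{2b\,T_{21}}{T_{11}-T_{22}}\le\frac{s\sigma^a}8\le\frac\zeta4 .$$
The labels on this block are noiseless, so the estimate is $\omega^rH(1,\zeta)^\top$. Its second coordinate is at most $\omega^r\zeta/2$, while that of $f_\rho$ is $\omega^r\zeta$. By (11) and (12), the error is at least
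$$\sqrt{\omega\sigma/3}\;\omega^r\zeta/2\ge c\,\omega^{r+1/2}s\sigma^{1-\theta/2}\ge c\,\omega^{r+1/2}\varepsilon .$$

*Case 3: $\eta>c_0s\Lambda/\sigma$.* On block III, write $T=T_1+T_2$ for the contributions of the light and the heavy point. If $\ell=\sigma$, then $T_1\ge\omega\Lambda/4$ and $T_2/T_1\ge c_0s\sigma^{-\theta}/4$. If $\ell=0$, then $T=T_2\ge c_0\omega\Lambda/2$. In both cases, (13), (14) and $s\sigma^{-\theta}\le1$ give
$$Tg_\lambda(T)\ge\tfrac12,\qquad T_2/T\ge c_0s\sigma^{-\theta}/8 .$$
At the heavy point $x$, the estimate takes the value $g_\lambda(T)T_2\bar y_x$. Since $\Sigma\ge\sigma$, every $f$ in this block satisfies $\|f\|_{te}\ge\sqrt\pi\,\sigma^{\theta/2}|f(x)|$. Also $n_x\asymp\pi\sigma^{-2}$ by (12). As $f_\rho=0$ here, the error is at least
$$c\sqrt\pi\,s\sigma^{-\theta/2}|\bar y_x|\ge c\,s\sigma^{1-\theta/2}(\log n)^{-2}\ge c\,\varepsilon(\log n)^{-2}.$$

On active blocks, $\omega$ is bounded below by a fixed negative power of $\log n$. All estimates are uniform in $\Phi,\lambda,g_\lambda$, so the theorem follows. ∎

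### 4.3 Lower bound for arbitrary weights

**Proposition 12.** *Suppose that $\int K(x,x')\,d\rho^{te}_{\mathcal X}(x')=1$ for all $x$, and that $y_i=1+\epsilon_i$. For nonzero $h\in L^2(\rho^{te}_{\mathcal X})$ put*
$$\chi=\int h(x)K_x\,d\rho^{te}_{\mathcal X}(x),\qquad Q=\frac{\big(\int\chi\,d\rho^{te}_{\mathcal X}\big)^2}{\|h\|_{te}^2+n\int\chi^2d\rho^{tr}_{\mathcal X}}.$$
*Every symmetric smoother satisfies $\|\hat f-1\|_{te}^2\ge Q/8$ with probability at least $1/24$.*

*Proof.* Let $u=A\mathbf 1\in\mathbb R^n$. Given the inputs and $A$, the mean of $\hat f$ is $\bar f=\sum_iu_iK_{x_i}$. By the symmetry of $A$, the same vector gives $\int\hat f\,d\rho^{te}_{\mathcal X}=\sum_ju_jy_j$.

The functions $\chi$ and $h$ have the same test integral, so
$$\int\chi\,d\rho^{te}_{\mathcal X}=\sum_iu_i\chi(x_i)-\langle\bar f-1,h\rangle_{te}.$$
By the Cauchy–Schwarz inequality,
$$\Big(\int\chi\,d\rho^{te}_{\mathcal X}\Big)^2\le\big(|u|^2+\|\bar f-1\|_{te}^2\big)\Big(\sum_i\chi(x_i)^2+\|h\|_{te}^2\Big).$$
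Markov's inequality now gives $\max\{|u|^2,\|\bar f-1\|_{te}^2\}\ge Q/4$ with probability at least $1/2$.

Condition on the inputs and $A$. The function $\hat f-\bar f$ is symmetrically distributed, so $\|\hat f-1\|_{te}\ge\|\bar f-1\|_{te}$ with probability at least $1/2$. Next, $Z=\int(\hat f-1)\,d\rho^{te}_{\mathcal X}$ is a constant plus $\sum_ju_j\epsilon_j$. Hence $\mathbb EZ^2\ge|u|^2$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Paley–Zygmund inequality gives $\|\hat f-1\|_{te}^2\ge Z^2\ge|u|^2/2$ with probability at least $1/12$. Use whichever bound corresponds to the maximum. ∎

**Proof of Theorem 3.** (i) Put $\ell=n^{-1/(2+\alpha\theta)}$ and $s=\ell^\theta/2$. On $\mathcal X=\{0,1\}$, give the point $1$ test mass $s$ and training mass $s^{1+\alpha}$. Let
$$\varphi(x)=\frac{x-s}{\sqrt{s(1-s)}},\qquad K(x,x')=1+\ell\,\varphi(x)\varphi(x').$$
The eigenpairs of $L$ are $(1,1)$ and $(\ell,\varphi)$. We have $\int w^{1/\alpha}d\rho^{te}_{\mathcal X}\le2$ and $1+\ell^\theta\varphi^2\le3$, so the problem lies in $\mathcal P$ for every $r$.

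Take $h=s+\sqrt{s(1-s)}\,\varphi/\ell$, so that $\chi(x)=x$. Both terms in the denominator of $Q$ are at most $s/\ell^2$. Thus $Q\ge s\ell^2/2=n^{-2e(r_1)}/4$.

(ii) Here the integral operator is the inverse of $f\mapsto f+(-1)^mf^{(2m)}$, and it fixes constants. Let $\chi_0\ge0$ be a nonzero smooth function with compact support in $(0,1)$. Put $t=n^{-1/(4m+\alpha)}$, $\chi(x)=\chi_0(x/t)$ and $h=\chi+(-1)^m\chi^{(2m)}$. With constants depending on $m$ and $\alpha$,
$$\int\chi\,dx\asymp t,\qquad \|h\|_{te}^2\le Ct^{1-4m},\qquad n\int\chi^2d\rho^{tr}_{\mathcal X}\le Cnt^{1+\alpha}=Ct^{1-4m}.$$
Hence $Q\ge ct^{4m+1}$. Proposition 12 completes both parts. ∎

### 4.4 Convergence analysis of the two-weight algorithm

**Proof of Theorem 4.** By (4), $\lambda\le n^{-1/(2r+\alpha\theta)}$ and
$$(n\lambda^{\theta(1+\alpha)})^{-1/2}=\lambda^{r-\theta/2}+\tau\lambda^{1-\theta}\to0$$
uniformly in $N\ge n$. So $n\mu^{1+\alpha}\to\infty$. Consequently both $\sqrt{\mu^{1-\alpha}/n}$ and $\tau\le n^{-1/(1+\alpha)}$ are $o(\mu)$.

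Apply Proposition 11 at level $\delta/3$ to $E$ and to $\xi$. Apply it also to $E'$, with $(N,\tau)$ in place of $(n,\mu)$, noting that $\sqrt{\tau^{1-\alpha}/N}=\tau$. If $N=\infty$, then $E'=0$. For $n\ge n_0$, with confidence $1-\delta$,
$$\|E\|\le2B^2\mu,\qquad \|E'\|\le C\tau\log\frac6\delta\le2B^2\mu,\qquad \lambda^{-\theta/2}\|\xi\|_K\le C(n\lambda^{\alpha\theta})^{-1/2}\log\frac6\delta .$$
Since $2B^2\mu=\lambda^\theta/(8b)$, Proposition 9 and (4) give the result. ∎

### 4.5 The minimax lower bound

**Proof of Theorem 5.** Write $\lambda=\lambda_*$ and $\varepsilon=\varepsilon_{n,N}$. Use the linear kernel on the four points
$$z_0=(1,0),\qquad z_1=(0,\lambda^a),\qquad z_\pm=(1,\pm\lambda^a).$$
In the problem $P_+$, the points $z_1,z_+,z_-$ have test masses $\lambda^\theta/4$, $3\tau/16$, $\tau/16$ and ratios $\lambda^{-\alpha\theta}$, $\tau^{-\alpha}$, $\tau^{-\alpha}$. The point $z_0$ takes the remaining mass of both marginals, so $w(z_0)\le1$. If $N=\infty$, omit $z_\pm$. Then $\int w^{1/\alpha}d\rho^{te}_{\mathcal X}\le2$, and
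$$L\succeq\tfrac14\mathrm{diag}(1,\lambda),\qquad L_{11}\in[\tfrac34,1],\qquad L_{22}\le\tfrac12,\qquad L_{12}=\tau\lambda^a/8 .$$
Lemma 7 gives $z^\top L^{-2a}z\le8$ at all points, which is Assumption 3.

By (10), the eigenvectors of $L$ are $(1,\zeta)$ and $(-\zeta,1)$, with $\tau\lambda^a/8\le\zeta\le\tau\lambda^a/2$. Their eigenvalues are at least $3/4$ and $\lambda/4$, respectively. With $c_1=4^{-r-1}$, set
$$f_+=c_1\big[(1,\zeta)+\lambda^{r-1/2}(-\zeta,1)\big].$$
Then $\|L^{1/2-r}f_+\|_K\le1$ and $|f_+|\le1/2$ at all points. Let $y\in\{-1,1\}$ have conditional mean $f_+$. Thus $P_+\in\mathcal P$.

Define $P_-$ by exchanging the masses of $z_+$ and $z_-$ and negating the second coordinate of $f_+$. This conjugates $L$ by a reflection, so $P_-\in\mathcal P$. The two problems have the same $K$ and $w$. Their regression functions agree at $z_0$ and take the values $\pm\Delta$ at $z_1$, where
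$$\lambda^{\theta/2}\Delta=c_1(\lambda^{1/2}\zeta+\lambda^r)\in[c_1\varepsilon/8,\;c_1\varepsilon].$$

Pass from $P_+$ to $P_-$ in two steps. First change only the label mean at $z_1$. By (4), the Kullback–Leibler divergence between the two laws of the data is
$$\frac n4\lambda^{\theta(1+\alpha)}\,\Delta\log\frac{1+\Delta}{1-\Delta}\le n\lambda^{\theta(1+\alpha)}\Delta^2\le c_1^2 .$$
By Pinsker's inequality, this step costs at most $1/4$ in total variation. The remaining changes concern only $z_\pm$, which have total training mass $1/(4N)$. They cost at most another $1/4$.

The laws of the data are therefore within total variation $1/2$. For any estimator, $P_+(\hat f(z_1)\le0)+P_-(\hat f(z_1)>0)\ge1/2$. On the corresponding event, the error is at least $\frac12\lambda^{\theta/2}\Delta\ge c_1\varepsilon/16$. ∎

**Proof of Corollary 6.** Theorems 4 and 5 show that the minimax rate is $\varepsilon_{n,N}$. By (4),
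$$\lambda_*\asymp\min\big\{n^{-1/(2r+\alpha\theta)},\ (n\tau^2)^{-1/(2+(\alpha-1)\theta)}\big\}.$$
The second term is infinite for $N=\infty$, and it equals $n^{-1/(2r_2+\alpha\theta)}$ for $N=n$. This gives both rates. For $r\le r_0$ they coincide with the rate of Theorem 1.

For $r>r_0$, by Theorem 2 it remains to check that $\bar r/d(\bar r)<e(\min\{r,r_2\})$. If $\alpha\ge\alpha_0$, the left side is $e(r_0)$, and $e$ is strictly increasing. If $\alpha<\alpha_0$, then $r/d(r)<e(r)$. In this case we also have $r/d(r)<1/(1+\alpha)<e(r_2)$, because $(\alpha-1)r_0<\alpha\theta<(\alpha-1)r_2$. ∎
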